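\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}

\title{A cascade of hierarchical problems generated by\\ second order penalty dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The system $\ddot x+\gamma\dot x+\nabla\phi(x)+\beta(t)\nabla\psi(x)=0$ is designed to minimize a convex function $\phi$ over the minimizers of a convex function $\psi$. Its convergence theory requires $\dot\beta\le k\beta$ with $k<\gamma$. We study $\beta(t)=e^{kt}$ for arbitrary $k>0$, in finite dimension and under nondegeneracy assumptions on $\psi$. For $k<2\gamma$ the system still solves the intended problem. For $k>2\gamma$ it reproduces itself: the motion along $\argmin\psi$ obeys a system of the same form, with rate $k/2-\gamma$ and with a new convex penalty function, the square root of the transversal curvature of $\psi$. Iteration gives the thresholds $2\gamma,6\gamma,14\gamma,\dots,(2^{m+1}-2)\gamma,\dots$. Beyond each of them, generic trajectories solve a hierarchical problem with one more level, which takes priority over $\phi$. An explicit convex problem in $\R^n$ with a unique solution exhibits the first $n-1$ transitions, on open dense sets of initial data. For Nesterov's equation the thresholds are the damping values $2,\frac43,\frac87,\dots$.
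\vspace{1ex}

\noindent\textbf{Key Words.} penalty dynamics, hierarchical minimization, Lyapunov analysis, adiabatic invariants, symplectic non-squeezing
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34C29, 34D05, 37N40, 70H11, 90C25

\section{Introduction}\label{sec1}

Two differentiable convex functions $\phi$ and $\psi$, with $\min\psi=0$, define the hierarchical problem
\begin{equation}\label{opt}
\min\{\phi(x):x\in\argmin\psi\}.
\end{equation}
Its solutions are those of the variational inequality $0\in\nabla\phi(x)+N_{\argmin\psi}(x)$, where $N_C$ denotes the normal cone to $C$. Attouch and Czarnecki approached \eqref{opt} by a first order penalty system \cite{AC10}, and by an inertial system with a vanishing coefficient in front of $\nabla\phi$ \cite{AC16}. In answer to one of their questions, Bo\c{t} and Csetnek \cite{BC} proved that the trajectories of
\begin{equation}\label{sys-intro}
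\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0
\end{equation}
converge weakly to solutions of \eqref{opt}. They assume that $\beta(t)\to+\infty$, that the integrability condition of \cite{AC10} on the conjugate of $\psi$ holds, and that
\begin{equation}\label{growth}
0\le\dot\beta\le k\beta\qquad\text{for some }k<\gamma .
\end{equation}
The first two assumptions favor a rapidly growing penalty, while the third forbids it. This raises the question of which problem \eqref{sys-intro} solves when \eqref{growth} fails.

We study this question for the functions $\beta(t)=e^{kt}$ that saturate \eqref{growth}. In the time variable $s=\frac2k e^{kt/2}$ the system becomes
\begin{equation}\label{nesterov}
x''+\frac{\alpha}{s}x'+\nabla\psi(x)+\frac{4}{k^2s^2}\nabla\phi(x)=0,\qquad \alpha=1+\frac{2\gamma}{k}.
\end{equation}
Thus $k<\gamma$ means $\alpha>3$, which is also the range of the recent results of Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH}. For $\phi=0$, Jang and Ryu \cite{JR} proved convergence at $\alpha=3$. Morteza \cite{M1,M2} showed that it can fail for every $\alpha<3$, even for smooth convex $\psi$. Some geometric hypothesis is therefore unavoidable when $k>\gamma$.

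Our answer is easiest to describe when $C_1=\argmin\psi$ has codimension one. Let $f_1^2$ be the second derivative of $\psi$ across $C_1$. The function $f_1$ turns out to be convex. Let $C_2$ be the set of its minimizers over $C_1$, let $f_2^2$ be its second derivative across $C_2$, and continue for as long as these sets are nondegenerate in the sense of Section \ref{sec2}. Put
\begin{equation}\label{kappa}
\kappa_m=(2^{m+1}-2)\gamma,\qquad m\ge0 .
\end{equation}
The main result, Theorem \ref{main}, says that for $\kappa_{m-1}<k<\kappa_m$ a generic trajectory converges to a point obtained by minimizing successively
\[
\psi,\quad f_1,\quad\dots,\quad f_{m-1},\quad\phi .
\]
At $k=\kappa_m$ the last function is replaced by $\phi+Jf_m$, where $J>0$ depends on the trajectory. The intermediate levels do not appear in \eqref{opt}; they are created by the dynamics. Theorem \ref{example} shows that every threshold $\kappa_m$ occurs for data satisfying all the hypotheses of \cite{BC} except \eqref{growth}. Theorem \ref{first} shows that the first threshold is $2\gamma$ for arbitrary positive definite transversal Hessians as well.

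The force behind the first step is classical. Oscillations across a stiff constraint produce a potential equal to their action times their frequency. This goes back to Rubin and Ungar \cite{RU} and Takens \cite{T}; see also Bornemann and Sch\"utte \cite{BS} and, with friction, Bornemann \cite{Bo}. These works let a constant stiffness tend to infinity, on bounded time intervals and at bounded energy. Froese and Herbst \cite[Section 3]{FH} observe that at large normal energy this potential should itself become constraining, in analogy with semiclassical mini-wells. In optimization, drift caused by transversal oscillations drives the examples of \cite{M1,M2}, and one example in \cite{M1} changes its behavior exactly at $\alpha=2$, that is, at $k=2\gamma$.

The new tool here is a reduction, Proposition \ref{renorm}, which is valid on a half-line, at exponentially growing energy and in the presence of impacts. Its errors are small enough for it to be applied to its own output. To show that generic trajectories pass through every step, we use Gromov's non-squeezing theorem.

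\section{Preliminaries}\label{sec2}

Throughout, $\gamma,k>0$ and the dynamical system is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+e^{kt}\nabla\psi(x(t))=0,\\
(x(0),\dot x(0))=(u_0,v_0)\in\R^n\times\R^n .
\end{array}\right.
\end{equation}
Fix $m\ge1$ and an orthogonal decomposition $\R^n=Y_1\times\dots\times Y_{m+1}$ into nonzero factors. Write $x=(x_1,\dots,x_{m+1})$, $L_0=\R^n$ and $L_l=\{x:x_1=\dots=x_l=0\}$. Let $\Omega$ be an open convex neighborhood of the origin, and let $d_B$ denote the distance to a set $B$. We work with the following hypotheses.
\begin{itemize}
\item[$(H_\phi)$] $\phi:\R^n\to\R$ is convex and bounded below, has a locally Lipschitz gradient, and is $C^\infty$ on $\Omega$.
\item[$(H_\psi)$] $\psi=f_0+\frac12d_B^2$. Here $f_0$ has the properties listed in $(H_\phi)$ and $f_0\ge f_0(0)=0$, while $B=B_1\times\dots\times B_{m+1}$ with $B_l$ a closed convex neighborhood of the origin in $Y_l$.
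\item[$(H_m)$] For $l=1,\dots,m$, the set of minimizers of $f_{l-1}$ over $\Omega\cap L_{l-1}$ is $\Omega\cap L_l$, and
\[
\nabla^2_{x_lx_l}f_{l-1}(z)=f_l(z)^2\Id\qquad\forall z\in\Omega\cap L_l
\]
for some function $f_l:\Omega\cap L_l\to(0,+\infty)$.
\end{itemize}
The last condition defines the smooth functions $f_1,\dots,f_m$ recursively. We set $C_l=B\cap\Omega\cap L_l$, so that
\[
C_1=\Omega\cap\argmin\psi,\qquad C_{l+1}=\argmin_{C_l}f_l\quad(1\le l<m).
\]
By convexity, every minimizer of $\phi$ over $C_1$ solves \eqref{opt}.

\begin{remark}
(a) The choice $B=\R^n$ is allowed. The term $\frac12d_B^2$ serves to include inequality constraints, which may be active at the limit.

(b) If $\dim Y_l=1$, the Hessian condition only says that a second derivative is positive. In particular, for $B=\R^n$, $m=1$ and $\dim Y_1=1$, we only ask that $\psi$ be smooth, with nonzero Hessian, near a relatively open piece of its $(n-1)$-dimensional set of minimizers. Larger values of $m$ are relevant when $f_1$ has nonisolated minimizers.
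\end{remark}

We may assume $\phi\ge1$. The energy $E=\frac12\|\dot x\|^2+\phi(x)+e^{kt}\psi(x)$ satisfies $\dot E=-\gamma\|\dot x\|^2+ke^{kt}\psi(x)$, hence
\begin{equation}\label{E}
-2\gamma E\le\dot E\le kE .
\end{equation}
Consequently \eqref{sys} has a unique solution defined for all times, and $\psi(x(t))\le E(0)$ for $t\ge0$. We call a trajectory \emph{admissible} if it is bounded on $[0,+\infty)$ and its cluster points lie in $\Omega$. We shall see that all trajectories are admissible when $\argmin\psi$ is a compact subset of $\Omega$.

The first lemma shows that $f_1,\dots,f_m$ are convex. We identify $Z$ with $\{0\}\times Z$.

\begin{lemma}\label{convex}
Let $f$ be smooth and convex on an open convex set $\Omega\subseteq Y\times Z$, with $Y\ne\{0\}$, and let every point of $\Omega\cap Z$ minimize $f$. Put $A(z)=\nabla^2_{yy}f(0,z)$. Then $(y,z)\mapsto\ip{A(z)y}{y}$ is convex on $Y\times(\Omega\cap Z)$. If $A=\omega^2\Id$ with $\omega>0$, then $\omega$ is convex.
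\end{lemma}

\begin{proof}
The function in question is the pointwise limit, as $s\downarrow0$, of the convex functions $2s^{-2}(f(sy,z)-\min f)$. If $A=\omega^2\Id$, its sublevel set $\{\|y\|\le1/\omega(z)\}$ is convex. So $1/\omega$ is positive and concave, and $\omega$ is convex.
\end{proof}

\begin{lemma}[Gromov \cite{G}]\label{gromov}
Let $\nu\in\R^n$ be a unit vector. If a smooth symplectic diffeomorphism of $\R^n\times\R^n$ maps a ball of radius $r$ into $\{(x,P):\ip{x}{\nu}^2+\ip{P}{\nu}^2\le r_1^2\}$, then $r\le r_1$.
\end{lemma}

It follows that a coordinate and its velocity cannot both decay too fast, except for a meagre set of initial data.

\begin{lemma}\label{squeeze}
Assume $(H_\phi)$ and $(H_\psi)$, and let $\nu$ be a unit vector. The initial data for which
\[
\ip{x(t)}{\nu}=O(e^{at})\quad\text{and}\quad\ip{\dot x(t)}{\nu}=O(e^{bt})\qquad\text{for some $a,b$ with }a+b<-\gamma
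\]
form a meagre subset of $\R^{2n}$.
\end{lemma}

\begin{proof}
This set is covered by countably many closed sets of the form
\[
\{(u_0,v_0):|\ip{x(t)}{\nu}|\le Me^{at},\ |\ip{\dot x(t)}{\nu}|\le Me^{bt}\ \ \forall t\ge0\},\qquad a+b<-\gamma .
\]
Suppose that one of them contains a closed ball of radius $r$. With $\lambda=e^{(b+\gamma-a)t/2}$, consider the map $(u_0,v_0)\mapsto(\lambda x(t),\lambda^{-1}e^{\gamma t}\dot x(t))$. On the ball, both of its components along $\nu$ are bounded by $Me^{(a+b+\gamma)t/2}$. Fix $t$ such that this number is less than $r/4$.

Now mollify $\phi$ and $\psi$. By continuous dependence, a sufficiently fine mollification keeps both components below $r/2$. The new map is a smooth symplectic diffeomorphism, because $(x,P)=(x,e^{\gamma t}\dot x)$ follows the flow of the Hamiltonian $\frac12e^{-\gamma t}\|P\|^2+e^{\gamma t}(\phi(x)+e^{kt}\psi(x))$, which is global by \eqref{E}. This contradicts Lemma \ref{gromov}.
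\end{proof}

\section{Reduction of the dynamical system}\label{sec3}

We need a class of perturbed systems that is preserved by the reduction. The symbol $\delta$ stands for a function $Ce^{-ct}$ with $C,c>0$. The symbol $\eta$ stands for a nonnegative continuous function with $\int^{+\infty}e^{ct}\eta(t)\,dt<+\infty$ for some $c>0$. Both may change from one occurrence to the next, and every $\delta$ is an $\eta$. All estimates are meant for large $t$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

In this section $L$ is any Euclidean space, $\Omega$ is an open and $B$ a closed convex neighborhood of its origin, and $\phi,f:\Omega\to\R$ are convex and $C^1$.

\begin{definition}\label{orbit}
Let $k>0$. A \emph{$k$-orbit} of $(\phi,f,B)$ is a tuple $(x,v,\beta,p,U)$ of functions on a half-line with the following properties. The $L$-valued functions $x,v$ and the scalar functions $\beta>0$, $U\ge0$ are $C^1$, and $p$ is continuous. The curve $x$ stays in a compact subset of $\Omega$. Moreover,
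\begin{equation}\label{O1}
\dot x=v+O(\eta\beta^{-1/2}),\quad
\dot v+\gamma v+\nabla\phi(x)+\beta\nabla f(x)+p=O(\eta),\quad
\dot\beta=(k+O(\eta))\beta,
\end{equation}
and there are points $b(t)\in B$ such that
\begin{equation}\label{O2}
p\in N_B(b),\qquad x-b=O(\delta),\qquad U=O(\delta\|p\|),\qquad \dot U=\ip pv+O(\delta\|p\|).
\end{equation}
\end{definition}

One should think of $p$ as the reaction of the boundary of $B$, and of $U$ as the energy stored during an impact. Every $k$-orbit has $\beta\asymp e^{kt}$. Adding constants to $\phi$ or $f$ does not affect the definition.

Let $B$ contain the closed ball of radius $2r$ about the origin. Choose $c$ such that \eqref{O2} holds with $\delta=e^{-ct}$, and put $\theta=e^{-ct/2}$. For $\xi\in B$ and $p\ne0$, both $2rp/\|p\|$ and $(1-\theta)\xi+2r\theta p/\|p\|$ belong to $B$. Since $p\in N_B(b)$, we obtain
\begin{equation}\label{wall}
\ip px\ge r\|p\|,\qquad \ip{p}{x-(1-\theta)\xi}\ge r\theta\|p\|,\qquad \dot U=\ip pv+o(\theta)\|p\| .
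\end{equation}

\begin{lemma}\label{descent}
For every $k$-orbit and every $\xi\in B\cap\Omega$,
\[
\beta^{-1}\bigl(\tfrac14\|v\|^2+U\bigr)+f(x)-f(\xi)\le\delta .
\]
In particular, all cluster points of $x$ minimize $f$ over $B\cap\Omega$.
\end{lemma}

\begin{proof}
Normalize $f(\xi)=0$. By \eqref{O1}, \eqref{wall} and the convexity of $f$,
\begin{align*}
\tfrac{d}{dt}\bigl(\tfrac12\|v\|^2+U+\beta f(x)\bigr)&=-\gamma\|v\|^2+k\beta f(x)+o(\theta)\|p\|+O\bigl((1+\eta)\|v\|+\eta\beta\bigr),\\
\tfrac{d}{dt}\ip{v}{x-(1-\theta)\xi}&\le\|v\|^2-\beta f(x)-r\theta\|p\|+O\bigl((1+\eta)\|v\|+\eta\beta\bigr).
\end{align*}
Bounded terms have been included in $O(\eta\beta)$. Put $a=\frac12\min\{\gamma,k\}$ and
\[
V=\tfrac12\|v\|^2+U+\beta f(x)+a\ip{v}{x-(1-\theta)\xi}\ \ge\ \tfrac14\|v\|^2+U+\beta f(x)-C .
\]
Then $\dot V\le(k-a)\beta f(x)+\eta(\beta+\|v\|^2)$. Since $\beta f(x)\le V+C$ and $\|v\|^2=O(\beta+|V|)$, the quotient $W=V/\beta$ satisfies $\dot W\le-aW+\eta(1+|W|)$. Gronwall's inequality shows first that $\max\{W,0\}$ is bounded, and then that it is $O(\delta)$. The cluster points lie in $B$ by \eqref{O2}.
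\end{proof}

The next lemma will end the iteration. It adapts the argument of Alvarez \cite{Al} for the heavy ball system.

\begin{lemma}\label{terminal}
Let $\Phi$ be convex and $C^1$ on $\Omega$. Let $x,v,p,U$ be as in Definition \ref{orbit}, with \eqref{O1} replaced by the integrability of $\dot x-v$ and of $\dot v+\gamma v+\nabla\Phi(x)+p$. Assume that $v$, $U$ and $\int_t^{t+1}\|p\|$ are bounded. Then $x$ converges to a minimizer of $\Phi$ over $B\cap\Omega$, and $v\to0$, $U\to0$.
\end{lemma}

\begin{proof}
The functions $\delta\|p\|$ and $U$ are integrable. For $F=\frac12\|v\|^2+\Phi(x)+U$, the sum $\dot F+\gamma\|v\|^2$ is therefore integrable. Hence $v\in L^2$ and $F$ has a finite limit. For $\xi\in B\cap\Omega$, consider the bounded function $h=\frac\gamma2\|x-\xi\|^2+\ip{v}{x-\xi}$. Since $\ip{p}{x-\xi}\ge-\delta\|p\|$, convexity gives
\begin{equation}\label{h}
\dot h+\Phi(x)-\Phi(\xi)\le G\qquad\text{for some }G\in L^1 .
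\end{equation}
As $F-\Phi(x)$ is integrable, this forces $\lim F\le\Phi(\xi)$. Thus every cluster point of $x$ minimizes $\Phi$ over $B\cap\Omega$, and $v\to0$, $U\to0$.

Now let $\xi$ be a cluster point. Then $\Phi(x)\ge\Phi(b)-\delta\ge\Phi(\xi)-\delta$, so by \eqref{h} the function $\dot h$ has an integrable majorant. Hence $h$ converges, and so does $\|x-\xi\|$. The limit is zero.
\end{proof}

For the rest of the section we assume the following splitting.
\begin{itemize}
\item[$(S)$] $L=Y\times Z$ and $B=B_Y\times B_Z$. The functions $\phi$ and $f$ are smooth, $f\ge0$, $f^{-1}(0)=\Omega\cap Z$, and $A(z)=\nabla^2_{yy}f(0,z)$ is positive definite on $\Omega\cap Z$.
\end{itemize}
Along a $k$-orbit we write $x=(y,z)$, $v=(v_Y,v_Z)$ and
\begin{gather*}
k'=\tfrac k2-\gamma,\qquad\mu=\tfrac k4+\tfrac\gamma2,\qquad\eps=\beta^{-1/2},\\
N=\tfrac12\|v_Y\|^2+\beta f(x),\qquad R=\bigl(1+\|v\|^2+U+\beta f(x)\bigr)^{1/2}.
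\end{gather*}
Thus $N$ is the energy of the transversal motion. The cross term $\mu\ip{y}{v_Y}$ in the next proof is a standard device; compare \cite{ADR,M1}.

\begin{lemma}\label{energy}
Assume $(S)$. Every $k$-orbit has the following properties:
\begin{itemize}
\item[(i)] $y\to0$, $f(x)\asymp\|y\|^2$, and $p\in Z$ for large $t$;
\item[(ii)] there is a function $\mathcal E\asymp R^2$ with $\dot{\mathcal E}\le k'N+\eta R^2$;
\item[(iii)] $R^2+\int_t^{t+1}\|p\|=O(e^{\max\{k',0\}t})$; in particular, $\eps R^2=O(\delta)$ and $\eps\|p\|=O(\eta)$;
\item[(iv)] if $N$ is integrable, which is always so when $k<2\gamma$, then $x$ converges to a minimizer of $\phi$ over $B\cap\Omega\cap Z$, and $\|v\|^2+U+\beta f(x)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lemma \ref{descent} with $\xi=0$ gives $\eps R=O(\delta)$. The cluster points of $x$ therefore form a compact subset of $\Omega\cap Z$. Near this set, Taylor's formula gives
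\begin{equation}\label{taylor}
f\asymp\|y\|^2,\quad\nabla_yf=O(\|y\|),\quad\nabla_zf=O(\|y\|^2),\quad\ip{\nabla_yf}{y}=2f+O(\|y\|^3).
\end{equation}
In particular $y=O(\eps R)$. The $Y$-component of $b$ is eventually interior to $B_Y$, so $p\in Z$.

(ii) Add a constant so that $\phi(x)\ge1$, and let $F=\frac12\|v\|^2+\phi(x)+U+\beta f(x)$. From \eqref{O1}, \eqref{wall}, \eqref{taylor} and $\ip{\nabla f(x)}{x}\ge0$ we get
\begin{align}
\dot F&=-\gamma\|v\|^2+k\beta f(x)+o(\theta)\|p\|+O(\eta R^2),\notag\\
\tfrac d{dt}\ip{y}{v_Y}&=\|v_Y\|^2-2\beta f(x)+O(\eta R^2),\notag\\
\tfrac d{dt}\ip vx&\le-r\|p\|+O(R^2+\eta).\label{reaction}
\end{align}
Set $\mathcal E=F+\mu\ip y{v_Y}+\theta\ip vx$. Then $\mathcal E=F+O(\eps R^2+\theta R)=(1+O(\delta))F$. Since $\mu-\gamma=k'/2$ and $k-2\mu=k'$, the three relations give $\dot{\mathcal E}\le-\gamma\|v_Z\|^2+k'N+\eta R^2$.

(iii) As $0\le N\le F$, we have $\dot{\mathcal E}\le(\max\{k',0\}+\eta)\mathcal E$. This bounds $R^2$, and integration of \eqref{reaction} bounds $\int_t^{t+1}\|p\|$. The last two claims follow from $\max\{k',0\}<k/2$.

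(iv) If $k'<0$, then $R$ is bounded and (ii) gives $N\in L^1$. Whenever $N\in L^1$, statement (ii) shows that $\mathcal E$ is bounded and converges. Then $\int_t^{t+1}\|p\|$ is bounded by \eqref{reaction}. Moreover, by \eqref{taylor},
\[
\dot v_Z+\gamma v_Z+\nabla_z\phi(0,z)+p=O(\|y\|+N+\eta),
\]
which is integrable. So Lemma \ref{terminal} applies to $(z,v_Z,p,U)$. Finally, $F$ and $F-N$ both converge, so the integrable function $N$ tends to $0$.
\end{proof}

We can now show that the system reproduces itself. We write $\phi_Z=\phi(0,\cdot)$.

\begin{proposition}\label{renorm}
Assume $(S)$ with $Y\ne\{0\}$ and $A=\omega^2\Id$, $\omega>0$, and let $k\ge2\gamma$. For every $k$-orbit there is a number $J\ge0$ such that the action
\[
I=\tfrac12\bigl(\beta\omega(z)\|y\|^2+\omega(z)^{-1}\|v_Y\|^2\bigr)
\]
satisfies $e^{-k't}I=J+O(\delta)$. Furthermore:
\begin{itemize}
\item[(i)] if $J>0$ and $k>2\gamma$, there is a $k'$-orbit $(\tilde z,\tilde w,\tilde I,p,U)$ of $(\phi_Z,\omega,B_Z)$ with
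\[
\tilde z-z=O(\delta\eps),\qquad\tilde w-v_Z=O(\delta);
\]
\item[(ii)] if $k=2\gamma$, then $x$ converges to a minimizer of $\phi_Z+J\omega$ over $B\cap\Omega\cap Z$;
\item[(iii)] if $J=0$, then $N=O(\delta)$ and $x$ converges to a minimizer of $\phi$ over $B\cap\Omega\cap Z$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\omega$ is convex by Lemma \ref{convex}. Put $\rho=e^{k't}$. We use repeatedly that, by Lemma \ref{energy},
\begin{equation}\label{sizes}
R^2=O(\rho),\qquad\eps\rho=O(\delta),\qquad\eps\|p\|=O(\eta).
\end{equation}

\emph{Step 1: rescaled variables.} Let
\[
q=\eps^{-1}\omega^{1/2}y,\qquad u=\omega^{-1/2}v_Y,\qquad g=\frac{\nabla\omega}{2\omega},
\]
where $\omega$ and $g$ are evaluated at $z$. Then $I=\frac12(\|q\|^2+\|u\|^2)\asymp N$, and $q,u=O(R)$. Expand $\nabla_yf$ in $y$ to second order, $\nabla_zf$ to third order, $\nabla_y\phi$ to order zero and $\nabla_z\phi$ to first order. With $p\in Z$, the equations \eqref{O1} become
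\begin{equation}\label{quv}
\begin{aligned}
\dot q&=\eps^{-1}\omega u+\bigl(\tfrac k2+\ip g{v_Z}\bigr)q+O(\eta R),\\
\dot u&=-\eps^{-1}\omega q-\bigl(\gamma+\ip g{v_Z}\bigr)u+P_0+O(\eta R),\\
\dot v_Z&=-\gamma v_Z-\nabla\phi_Z(z)-p-\|q\|^2\nabla\omega+\eps P_1+O(\eta).
\end{aligned}
\end{equation}
Here $P_0$ is an even polynomial in $q$ of degree at most $2$, and $P_1$ is an odd polynomial in $q$ of degree at most $3$. Their coefficients are smooth functions of $z$. The Taylor remainders are $O(\eps R^3)$ in the second line and $O(\eps^2R^4)$ in the third, and they have been absorbed by means of \eqref{sizes}.

The first two lines of \eqref{quv} give
\begin{equation}\label{I}
\dot I=k'I+Q+O(\eta R^2),\qquad Q=\bigl(\mu+\ip g{v_Z}\bigr)\bigl(\|q\|^2-\|u\|^2\bigr)+\ip u{P_0},
\end{equation}
and
\[
\tfrac d{dt}\bigl(\eps\ip qu\bigr)=\omega\bigl(\|u\|^2-\|q\|^2\bigr)-\gamma\eps\ip qu+\eps\ip q{P_0}+O(\eta).
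\]
Therefore $w=v_Z-\eps\ip qu g$ satisfies
\begin{equation}\label{zw}
\dot z=w+\eps G_1+O(\eta\eps),\qquad
\dot w+\gamma w+\nabla\phi_Z(z)+I\nabla\omega(z)+p=\eps G_2+O(\eta),
\end{equation}
where
\[
G_1=\ip qu g,\qquad G_2=P_1-\ip q{P_0}g-\ip qu\,Dg(z)v_Z .
\]

\emph{Step 2: averaging.} Let $T_\tau(q,u)=(q\cos\tau+u\sin\tau,\ u\cos\tau-q\sin\tau)$. Consider a polynomial $P$ of total degree at most $d$ in $(q,u,v_Z)$, with coefficients smooth in $z$. Call it \emph{oscillatory} if $\int_0^{2\pi}P\circ T_\tau\,d\tau=0$. In that case
\[
P^\sharp=\frac1{2\pi\omega}\int_0^{2\pi}\tau\,P\circ T_\tau\,d\tau
\]
is again oscillatory of degree at most $d$. Integration by parts gives $\omega(u\cdot\partial_q-q\cdot\partial_u)P^\sharp=P$.

By \eqref{quv}, the derivative of $(q,u)$ differs from $\eps^{-1}\omega(u,-q)$ by $O(R^2+\eta R)$. Also $\dot v_Z=O(R^2+\eta+\|p\|)$, $\dot z=O(R+\eta)$ and $\dot\eps=O((1+\eta)\eps)$. Hence, for $j=1,2$,
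\begin{equation}\label{avg}
\tfrac d{dt}\bigl(\eps^jP^\sharp\bigr)=\eps^{j-1}P+\eps^j\,O\bigl(R^{d+1}+\eta R^d+R^{d-1}\|p\|\bigr).
\end{equation}
The term containing $p$ is absent if $P$ does not depend on $v_Z$.

Polynomials that are odd in $(q,u)$ change sign under $T_\pi$, while $\ip qu$ and $\|q\|^2-\|u\|^2$ change sign under $T_{\pi/2}$. So $Q$ and $G_2$ are oscillatory with $d=3$. Likewise $G_1$ is oscillatory with $d=2$, and it does not depend on $v_Z$. Define
\[
\tilde I=I-\eps Q^\sharp,\qquad\tilde z=z-\eps^2G_1^\sharp,\qquad\tilde w=w-\eps^2\bigl(G_2-Q^\sharp\nabla\omega\bigr)^\sharp .
\]
The corrections have the sizes
\begin{equation}\label{corr}
\tilde I-I=O(\eps R^3),\qquad\tilde z-z=O(\eps^2R^2),\qquad\tilde w-w=O(\eps^2R^3).
\end{equation}
In particular, $\tilde z-z=O(\delta\eps)$ and $\tilde w-v_Z=O(\delta)$. We claim that
\begin{align}
&\dot{\tilde I}=k'\tilde I+O(\eta R^2),\label{r1}\\
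&\dot{\tilde z}=\tilde w+O(\eta\rho^{-1/2}),\label{r2}\\
&\dot{\tilde w}+\gamma\tilde w+\nabla\phi_Z(\tilde z)+\tilde I\,\nabla\omega(\tilde z)+p=O(\eta).\label{r3}
\end{align}
Indeed, subtract \eqref{avg} from \eqref{I} and \eqref{zw}, after writing $I=\tilde I+\eps Q^\sharp$ in the latter. The oscillatory terms cancel. By \eqref{corr}, the remaining errors in the three equations are, respectively,
\begin{gather*}
O\bigl(R^2(\eta+\eps R^2+\eta\eps R+\eps\|p\|)\bigr),\qquad
O\bigl(\eta\eps+\eps^2R^3+\eta\eps^2R^2\bigr),\\
O\bigl(\eta+\eps^2R^4+\eta\eps^2R^3+\eps^2R^2\|p\|\bigr).
\end{gather*}
The third includes the cost $O(R^2\cdot\eps^2R^2)$ of replacing $z$ by $\tilde z$ in the gradients. The claim follows from \eqref{sizes}. For the second error, note that $\eps=O(\rho^{-1/2})$ and $\eps^2R^3=O((\eps\rho)^2\rho^{-1/2})$.

\emph{Step 3: conclusions.} By \eqref{r1}, the derivative of $\tilde I/\rho$ is $O(\eta)$, so $\tilde I/\rho=J+O(\delta)$ for some $J$. By \eqref{corr} the same holds for $I/\rho$, and therefore $J\ge0$.

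(i) If $J>0$, then $\tilde I\asymp\rho$, and \eqref{r1}--\eqref{r3} are the equations \eqref{O1} for the new tuple. The relations \eqref{O2} are inherited, with the $Z$-component of $b$, because $p\in Z$ and both $\tilde z-z$ and $\tilde w-v_Z$ are $O(\delta)$.

(ii) If $k'=0$, then $\tilde I=J+O(\delta)$, and $R$ and $\int_t^{t+1}\|p\|$ are bounded. Apply Lemma \ref{terminal} to $(\tilde z,\tilde w,p,U)$ with $\Phi=\phi_Z+J\omega$.

(iii) Let $J=0$. Fix one function $\eta$ that serves in both \eqref{r1} and Lemma \ref{energy}(ii). Fix $c>0$ with $\int^{+\infty}e^{ct}\eta<+\infty$ and $\eps R=O(e^{-ct})$. Suppose that $R^2=O(e^{at})$ for some $a\in[0,k']$, as is true for $a=k'$. Integrating \eqref{r1} from $+\infty$, we find
\[
|\tilde I(t)|\le C\int_t^{+\infty}e^{k'(t-s)}\eta(s)e^{as}\,ds=O(e^{(a-c)t}).
\]
By \eqref{corr}, $N=O(e^{(a-c)t})$. Lemma \ref{energy}(ii) then gives $R^2=O(e^{\max\{a-c/2,0\}t})$. After finitely many repetitions we reach $a=0$, and thus $N=O(e^{-ct})$. Lemma \ref{energy}(iv) completes the proof.
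\end{proof}

\section{Convergence of the trajectories and the sequence of thresholds}\label{sec4}

We return to \eqref{sys}, under $(H_\phi)$ and $(H_\psi)$. If $x$ is a bounded trajectory, then $(x,\dot x,e^{kt},0,0)$ is a $k$-orbit of $(\phi,\psi,\R^n)$, with $\R^n$ in the role of $\Omega$. Lemma \ref{descent} gives
\begin{equation}\label{psi}
\psi(x(t))=O(\delta),\qquad\text{and hence}\qquad d_B(x(t))=O(\delta).
\end{equation}
Let $b$ be the projection of $x$ onto $B$, and put
\[
p=e^{kt}(x-b),\qquad U=\tfrac12e^{kt}d_B(x)^2=\tfrac12d_B(x)\|p\| .
\]
Since $\dot U=\ip p{\dot x}+kU$, every admissible trajectory yields a $k$-orbit $(x,\dot x,e^{kt},p,U)$ of $(\phi,f_0,B)$.

If $\argmin\psi$ is compact, then $\psi$ is coercive, and all trajectories are bounded because $\psi(x(t))\le E(0)$. If in addition $\argmin\psi\subseteq\Omega$, they are all admissible by \eqref{psi}.

With the thresholds $\kappa_m$ from \eqref{kappa}, the main result reads as follows.

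\begin{theorem}\label{main}
Assume $(H_\phi)$, $(H_\psi)$ and $(H_m)$, and let $k>\kappa_{m-1}$. There is a meagre set $\mathcal X\subseteq\R^{2n}$ such that every admissible trajectory of \eqref{sys} with $(u_0,v_0)\notin\mathcal X$ behaves as follows:
\begin{itemize}
\item[(i)] if $k<\kappa_m$, it converges to a minimizer of $\phi$ over $C_m$;
\item[(ii)] if $k=\kappa_m$, it converges to a minimizer of $\phi+Jf_m$ over $C_m$, for some $J=J(u_0,v_0)>0$;
\item[(iii)] if $k>\kappa_m$, all its cluster points minimize $f_m$ over $C_m$. If this minimizer is unique, the trajectory therefore converges to it, whatever $\phi$ may be.
\end{itemize}
Every trajectory with initial data in $\mathcal X$ converges to a minimizer of $\phi$ over one of the sets $C_1,\dots,C_m$.

If $\argmin\psi$ is a compact subset of $\Omega$, then all trajectories are admissible and the complement of $\mathcal X$ is open and dense.
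\end{theorem}

\begin{proof}
Define $k_0=k$ and $k_l=k_{l-1}/2-\gamma$. Then $k_l=2^{-l}(k-\kappa_l)$, so $k_0,\dots,k_{m-1}$ are positive. Let $\pi_l$ be the orthogonal projection onto $L_l$, and let $x$ be an admissible trajectory. We say that $x$ \emph{reaches level $l$} if $l$ successive applications of Proposition \ref{renorm}(i) produce a $k_l$-orbit $(x^l,v^l,\beta_l,p,U)$ of $(\phi|_{L_l},f_l,B\cap L_l)$. We shall check along the way that
\begin{equation}\label{level}
x-\pi_lx\to0,\qquad x^l-\pi_lx=O(\delta e^{-k_lt/2}),\qquad v^l-\pi_l\dot x=O(\delta).
\end{equation}
Level $0$ is always reached, with $x^0=x$ and $v^0=\dot x$.

Suppose that level $l-1$ is reached, where $1\le l\le m$. By $(H_m)$, condition $(S)$ holds with $Y=Y_l$, $Z=L_l$, $f=f_{l-1}-f_{l-1}(0)$ and $A=f_l^2\Id$. Lemma \ref{energy}(i) and \eqref{level} give $x-\pi_lx\to0$. If $k_l\ge0$, let $J_l$ be the number provided by Proposition \ref{renorm}. There are four cases.
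\begin{itemize}
\item[(a)] If $k_l<0$, then $l=m$, and Lemma \ref{energy}(iv) gives (i).
\item[(b)] If $k_l=0$ and $J_l>0$, then $l=m$, and Proposition \ref{renorm}(ii) gives (ii).
\item[(c)] If $k_l>0$ and $J_l>0$, then level $l$ is reached, and \eqref{level} persists because $k_l<k_{l-1}$. If $l<m$, we continue. If $l=m$, Lemma \ref{descent} gives (iii).
\item[(d)] If $k_l\ge0$ and $J_l=0$, then $x$ converges to a minimizer of $\phi$ over $C_l$, by Proposition \ref{renorm}(iii).
\end{itemize}

Let $\mathcal X$ consist of the initial data of the admissible trajectories for which (d) occurs at some level. In case (d) the transversal energy of the orbit of level $l-1$ is $O(\delta)$. So the $Y_l$-components of $x^{l-1}$ and $v^{l-1}$ are $O(\delta e^{-k_{l-1}t/2})$ and $O(\delta)$, respectively. Fix a unit vector $\nu\in Y_l$. By \eqref{level} at level $l-1$, the original trajectory satisfies
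\[
\ip{x(t)}\nu=O(\delta e^{-k_{l-1}t/2}),\qquad\ip{\dot x(t)}\nu=O(\delta).
\]
Since $k_l\ge0$ means $k_{l-1}/2\ge\gamma$, Lemma \ref{squeeze} shows that $\mathcal X$ is meagre.

Now let $\argmin\psi$ be a compact subset of $\Omega$. By Baire's theorem, it remains to prove that the complement of $\mathcal X$ is open. Call a family of orbits indexed by a compact set $K$ of initial data \emph{uniform} if two conditions hold. First, the orbits depend continuously on the data at each fixed time. Second, Definition \ref{orbit} holds with the same half-line, compact set, constants and bound on $\int e^{ct}\eta$ for all of them.

The estimates in Lemma \ref{descent}, in Lemma \ref{energy}(i)--(iii), and in Proposition \ref{renorm} up to its statement (i) come from Gronwall's inequality and from Taylor's formula on fixed compact sets. They therefore hold with common constants along a uniform family. In particular \eqref{psi} is uniform on every compact $K$, so the orbits of level $0$ form a uniform family.

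If the orbits of level $l-1$ are uniform on $K$ and $k_l\ge0$, then $J_l$ is continuous on $K$, being the uniform limit of $e^{-k_lt}I(t)$. If $k_l>0$, the orbits of level $l$ are then uniform on every compact subset of $K\cap\{J_l>0\}$. By induction, each point outside $\mathcal X$ has a neighborhood on which all the relevant $J_l$ are positive.
\end{proof}

Next we show that all the thresholds are real, and that they occur within the framework of \cite{BC}. Recall that quadratic growth of $\psi$ and $\int_0^{+\infty}1/\beta<+\infty$ imply the integrability condition used there.

\begin{theorem}\label{example}
Let $n\ge2$ and $\phi(x)=\frac12\sum_{i=1}^n(x_i-1)^2$. There is a convex function $\psi:\R^n\to\R$ with Lipschitz gradient such that
\[
\argmin\psi=\psi^{-1}(0)=\{0\}\times[-\tfrac14,\tfrac14]^{n-1},\qquad\psi\ge\tfrac13d_{\argmin\psi}^2,
\]
and such that the following holds for every $\gamma>0$. If $\kappa_{m-1}<k<\kappa_m$ with $1\le m\le n-1$, then, for an open dense set of initial data,
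\[
x(t)\to(\underbrace{0,\dots,0}_{m},\tfrac14,\dots,\tfrac14).
\]
If $k>\kappa_{n-1}$, then $x(t)\to0$ for an open dense set of initial data. Only the limit with $m=1$ solves \eqref{opt}.
\end{theorem}

\begin{proof}
On the cube $D=[-\frac12,\frac12]^n$ define the continued fractions
\[
g_{n+1}=0,\qquad g_l=\frac{x_l^2}{1-g_{l+1}}\quad(l=n,\dots,1).
\]
The function $(s,\tau)\mapsto s^2/(1-\tau)$ is convex on $\{\tau<1\}$ and nondecreasing in $\tau$. By induction, each $g_l$ is smooth and convex on $D$, and $x_l^2\le g_l\le\frac12$. Put
\[
f_0(x)=\min_{\xi\in D}\bigl\{g_1(\xi)+\tfrac12\|x-\xi\|^2\bigr\},\qquad B=[-\tfrac14,\tfrac14]^n,\qquad\psi=f_0+\tfrac12d_B^2 .
\]
The Moreau envelope $f_0$ is convex, has a Lipschitz gradient, and vanishes exactly on $D\cap\{x_1=0\}$. Also $f_0(x)\ge\min_s\{s^2+\frac12(x_1-s)^2\}=x_1^2/3$. This gives the stated set of minimizers and the quadratic growth.

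The minimizing point $\xi(x)$ is a nonexpansive function of $x$ that fixes $D\cap\{x_1=0\}$. It is therefore interior to $D$ for $x$ in
\[
\Omega=(-\tfrac18,\tfrac18)\times(-\tfrac13,\tfrac13)^{n-1}\supseteq\argmin\psi .
\]
On $\Omega$ we thus have $\xi=(\Id+\nabla g_1)^{-1}$ and $\nabla f_0=\Id-\xi$, so $f_0$ is smooth there. On $\Omega\cap\{x_1=0\}$ the only nonzero entry of $\nabla^2g_1$ is $\partial_1^2g_1=2/(1-g_2)$. It follows that
\[
f_1=(\partial_1^2f_0)^{1/2}=\bigl(2/(3-g_2)\bigr)^{1/2}.
\]
Suppose that $f_{l-1}=h(g_l)$ with $h$ smooth and $h'>0$. Then $f_{l-1}$ is minimal exactly where $x_l=0$, and $f_l=(2h'(0)/(1-g_{l+1}))^{1/2}$ has the same form.

So $(H_m)$ holds for every $m\le n-1$, with $Y_1,\dots,Y_m$ the first coordinate axes and $C_m=\{0\}^m\times[-\frac14,\frac14]^{n-m}$. The only minimizer of $f_{n-1}$ is the origin. Apply Theorem \ref{main}(i) and (iii).
\end{proof}

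The first threshold does not require the transversal Hessian to be a multiple of the identity.

\begin{theorem}\label{first}
Assume $(H_\phi)$ and $(H_\psi)$ with $m=1$. Suppose that $\Omega\cap f_0^{-1}(0)=\Omega\cap L_1$ and that $A(z)=\nabla^2_{x_1x_1}f_0(z)$ is positive definite on this set.
\begin{itemize}
\item[(i)] If $k<2\gamma$, every admissible trajectory converges to a solution of \eqref{opt}. Moreover, $\dot x(t)\to0$ and $e^{kt}\psi(x(t))\to0$.
\item[(ii)] If $k>2\gamma$, then outside a meagre set of initial data no trajectory converges to a point $\bar z\in C_1$ for which $A(\bar z)-A(\xi)$ is positive definite for some $\xi\in C_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) is Lemma \ref{energy}(iv). For (ii), let $x=(y,z)$ converge to such a point $\bar z$, and note that $R^2\asymp E$. If $E$ is bounded, then $y=O(e^{-kt/2})$ and $\dot y=O(1)$. By Lemma \ref{squeeze}, this confines the initial data to a meagre set. It is therefore enough to exclude that $E(t_i)\to+\infty$ along some sequence $t_i\to+\infty$.

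Fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)$, and write
\[
[h]_i=\frac1{E(t_i)}\int\chi(t-t_i)h(t)\,dt .
\]
By \eqref{E}, $[R^2]_i\asymp1$. If $h=O(R)$, then $[h]_i\to0$, and integration by parts gives $[\dot h]_i\to0$. We apply this to four functions $h$.

First take $h=\ip{\dot x}x$. By \eqref{reaction}, $[\|p\|]_i$ is bounded, so $[U]_i\to0$.

Next take $h=\ip{\dot z}{z-\bar z}$. Since $\ddot z=O(R^2+\|p\|)$ and $z\to\bar z$, we obtain $[\|\dot z\|^2]_i\to0$.

Then take $h=\ip{\dot z}{z-\xi}$. We have $\ip p{z-\xi}\ge0$. By Taylor's formula and Lemma \ref{convex},
\[
\ip{\nabla_zf_0(x)}{z-\xi}\ge\tfrac12\ip{(A(z)-A(\xi))y}{y}+O(\|y\|^3)\ge cf_0(x)
\]
for some $c>0$ and all large $t$. Hence $\dot h\le\|\dot z\|^2-ce^{kt}f_0(x)+O(R)$, and $[e^{kt}f_0(x)]_i\to0$.

Finally take $h=\ip{\dot y}y$. By \eqref{taylor}, $\dot h=\|\dot y\|^2-2e^{kt}f_0(x)+o(R^2)$, so $[\|\dot y\|^2]_i\to0$.

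Together these limits give $[R^2]_i\to0$, a contradiction.
\end{proof}

\begin{remark}
For equation \eqref{nesterov}, the threshold $k=\kappa_m$ corresponds to
\[
\alpha_m=\frac{2^m}{2^m-1}.
\]
Cases (i), (ii) and (iii) of Theorem \ref{main} become $\alpha_m<\alpha<\alpha_{m-1}$, $\alpha=\alpha_m$ and $1<\alpha<\alpha_m$, where $\alpha_0=+\infty$. The choice $\phi=0$ is allowed. So for $1<\alpha\le\alpha_m$ and generic Cauchy data at a positive time, the admissible trajectories of Nesterov's equation for $\psi$ minimize $\psi,f_1,\dots,f_m$ in this order.
\end{remark}

\begin{remark}
The cascade is invisible for the model penalty $\psi=\frac12d_C^2$ of \cite{AC10,BC}. Let $C$ be compact and convex with $0<\dim C<n$, and place the origin in its relative interior. The hypotheses on $\psi$ hold with $m=1$, $\Omega=\R^n$, $B=Y_1\times C$, $f_0=\frac12\|x_1\|^2$ and $f_1\equiv1$. If level $1$ is reached, Lemma \ref{energy}(iv) applies to the reduced orbit with $Y=\{0\}$ and $f=0$. Hence, for $\phi$ as in $(H_\phi)$, every trajectory converges to a solution of \eqref{opt}, for every $k>0$. It is the variation of the transversal curvature along the constraint set that changes the limit.
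\end{remark}

\begin{remark}
Two questions remain open. We have not proved that $\mathcal X$ has Lebesgue measure zero. Also, when the transversal Hessian has several distinct eigenvalues and $k>2\gamma$, Theorem \ref{first} restricts the possible limits but does not identify them. Resonances between the transversal frequencies would then have to be taken into account, as in \cite{T,BS}.
\end{remark}

\end{document}
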